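# Quantified Introspection in Self-Referential Contexts: An Exact Threshold for Convergent Lemmon–Scott Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

In Qiana, a modal axiom can be written as one sentence that quantifies over formulas. We ask which such axioms a context can obey when formulas about the context can refer to themselves. We work over Peano arithmetic with full induction, for a context that satisfies K, D, and necessitation with parameters. We consider arbitrary sets of Lemmon–Scott axioms $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$.

Among the sets that contain the convergence axiom, exactly two are maximal consistent in quantified form. One is given by $h+i=j+k$. The other consists of the density axioms and the axioms with $i,k\ge1$ and $h+j\le i+k$. This last inequality is the price of quantification: when the axioms are schemas for sentences, we classify all sets, and the inequality disappears. For example, $\Box p\to\Box\Box\Diamond p$ is consistent in both forms, while $\Box p\to\Box\Box\Box\Diamond p$ is consistent as a schema and inconsistent when quantified.

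## 1 Introduction

McCarthy (1993) writes $\mathit{ist}(c,\varphi)$ for the statement that $\varphi$ holds in the context $c$. The formalism Qiana (Coumes et al. 2025) makes the second argument a first-order term, so that one can quantify over it. A natural use of this feature is to describe how an agent regards its own beliefs. Consider two descriptions of Hamlet:

> *(H1) Whatever Hamlet believes, he believes that he believes that he cannot rule it out.*
>
> *(H2) Whatever Hamlet believes, he believes that he believes that he believes that he cannot rule it out.*

With $\Box$ for Hamlet's context, they read $\forall p.\ \Box p\to\Box\Box\Diamond p$ and $\forall p.\ \Box p\to\Box\Box\Box\Diamond p$. We would like to use such descriptions under four requirements:

1. **Self-reference:** formulas about the context and about syntax can themselves be quoted.
2. **Rationality:** the context contains all theorems, including their instances at arbitrary objects. It is closed under modus ponens and contains no contradiction.
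3. **Quantification:** the axioms quantify over formulas.
4. **Consistency:** the resulting theory has a model.

Montague (1963) showed that the first two requirements already exclude $\Box p\to p$. The modal systems of Coumes et al. avoid his argument by restricting necessitation to propositional modal formulas. This leaves the question of which descriptions are safe without that restriction.

We answer it over arithmetic for all sets of Lemmon–Scott axioms that include convergence, $\Diamond\Box p\to\Box\Diamond p$. The answer also covers many other sets, including all whose axioms have modal depth at most four. In particular, (H1) meets the four requirements and (H2) does not. The failure of (H2) is invisible on individual sentences: all its sentence instances, self-referential ones included, are jointly consistent with the first two requirements. This follows from a second classification, for schemas, which covers all sets of Lemmon–Scott axioms.

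Section 2 reviews earlier work, Section 3 fixes notations, and Section 4 defines the theories and states the results. Section 5 gives the paradoxes. Sections 6 and 7 build the models. Section 8 completes the proofs and gives examples, Section 9 collects remarks, and Section 10 concludes. The appendix contains the calculations in propositional modal logic.

## 2 Related Work

**Table 1.** Results on modalities treated as predicates.

| | Self-reference | Principles | Kind of result |
|---|---|---|---|
| Montague (1963) | yes | $\Box p\to p$ | inconsistency |
| Friedman and Sheard (1987) | yes | twelve axioms and rules | all subsets classified |
| Kurahashi (2020a) | yes | KD, KD $+\ \Box p\to\Box\Diamond p$ | consistency of schemas |
| Coumes et al. (2025) | not treated | K, T, S4, S5, D | embedding |
| This article, schemas | yes | Lemmon–Scott axioms | all sets classified |
| This article, quantified | yes | Lemmon–Scott axioms | sets with convergence classified |

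The classical obstacles are due to Löb (1955), Montague (1963) and, for belief, Thomason (1980). Des Rivières and Levesque (1988) avoid them by restricting the formulas to which the axioms apply. We allow all formulas and vary the axioms.

The closest work is that of Friedman and Sheard (1987), continued in intuitionistic logic by Leigh and Rathjen (2012). It treats a fixed finite list of principles. It shows that D and necessitation are consistent with $\Diamond p\to\Box p$, and separately with $\Box\Box p\to\Box p$. The consistency of our class $h+i=j+k$ is their result, and our use of hierarchies of standard structures follows their method. Their list contains neither convergence nor (H1) nor (H2).

Kurahashi (2020a) realizes the schema $\Box p\to\Box\Diamond p$ over KD by a Rosser provability predicate. Kurahashi (2020b) compares local, uniform, and global derivability conditions. Our schemas and quantified axioms correspond to his local and global forms. Stern and Fischer (2015) study paradoxes through propositional fixed points. Halbach, Leitgeb, and Welch (2003) ask which Kripke frames admit a predicate interpretation over standard arithmetic.

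We borrow three further ideas. A sentence that quantifies over iterated modalities appears in McGee (1985). His argument uses the Barcan formula and yields $\omega$-inconsistency, whereas ours uses no Barcan formula and yields a contradiction. The recurrent values of a transfinite sequence come from revision theory (Gupta 1982; Herzberger 1982). Finally, Christiano et al. (2013) apply a topological fixed point theorem to self-reference, in their case for probabilities.

To our knowledge, neither of our classifications, nor the difference between them, has been described before.

## 3 Notations

A *word* is a finite string over $\{\Box,\Diamond\}$, where $\Diamond$ abbreviates $\neg\Box\neg$. For a given normal modal logic, $X\le Y$ means that $Xp\to Yp$ is a theorem. This preorder is compatible with concatenation. Exchanging $\Box$ and $\Diamond$ on both sides reverses it. In extensions of KD we have $\Box\le\Diamond$.

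An *axiom* $(h,i,j,k)$ is the formula $\Diamond^h\Box^ip\to\Box^j\Diamond^kp$. We omit the tautology $(0,0,0,0)$. Each axiom is equivalent to its *dual* $(j,k,h,i)$. *Convergence* is the axiom $(1,1,1,1)$. Throughout, $\Gamma$ is a set of axioms.

**Definition 1.** An axiom $(h,i,j,k)$ is

- *balanced* if $h+i=j+k$;
- a *confluence axiom* if $i,k\ge1$;
- a *density axiom* if it or its dual is $\Box^ap\to\Box^bp$ with $a\ge b\ge1$;
- *shrinking* if $h+j>i+k$;
- *oblique* if it is shrinking, all four exponents are positive, and $h<k$ or $j<i$.

We write $\mathsf{Bal}$ for the set of balanced axioms, $\mathsf{Conf}$ for the set of confluence and density axioms, and $\mathsf{Conf}_0$ for the non-shrinking members of $\mathsf{Conf}$. Density axioms are never shrinking.

## 4 Defining Self-Referential Contexts

### 4.1 The Base Theory

Qiana limits the use of quotation symbols inside quotable formulas. However, a user's hypotheses may contain arithmetic and identify these symbols with operations on Gödel numbers. Each symbol then has a quotable synonym, and self-reference becomes available. We work directly in this situation, with all variables quotable.

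Our language is that of arithmetic, with symbols for the primitive recursive functions and one unary predicate $N$. The formula $N(x)$ stands for $\mathit{ist}(c,x)$ with a fixed context $c$. We omit Qiana's unquotable truth predicate.

For a formula $\varphi(\bar x)$, let $\ulcorner\varphi\urcorner$ be the usual term, with free variables $\bar x$, for the code of the sentence obtained by substituting the numerals of $\bar x$. This corresponds to quoting with Qiana's escape operator. We put $\Box\varphi:=N(\ulcorner\varphi\urcorner)$.

**Definition 2.** The theory $\mathsf{Base}$ consists of Peano arithmetic, with induction for the whole language, and the following axioms and rule:

$$\Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi),\qquad \neg\Box\bot,\qquad \sigma\to\Box\sigma,\qquad \frac{\varphi}{\Box\varphi}\ (\mathrm{Nec}).$$

**Range:** $\varphi,\psi$ are formulas and $\sigma$ is an equation, all possibly with free variables.

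Free variables in Nec let the context instantiate its universal beliefs, which is the role of schema A11 in Qiana. All extensions of $\mathsf{Base}$ below are closed under Nec. They therefore satisfy, for each equation $\sigma$ and word $X$:

$$\text{if }\vdash\sigma\to(\varphi\leftrightarrow\psi),\text{ then }\vdash\sigma\to(X\varphi\leftrightarrow X\psi).\tag{1}$$

In particular, renaming free variables under modalities is harmless.

### 4.2 Schemas and Quantified Axioms

For a first-order variable $p$, put $\Box[p]:=N(p)$ and $\Diamond[p]:=\neg N(\mathrm{neg}(p))$, where neg is negation on codes. For nonempty $X$, put $(\Box X)[p]:=\Box(X[p])$ and $(\Diamond X)[p]:=\Diamond(X[p])$.

**Definition 3.** The theory $\mathsf{Sch}(\Gamma)$ extends $\mathsf{Base}$ by $X\varphi\to Y\varphi$ for each axiom $Xp\to Yp$ in $\Gamma$ and each sentence $\varphi$. The theory $\mathsf{Qu}(\Gamma)$ further adds

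$$\forall p.\ \mathrm{Sent}(p)\to(X[p]\to Y[p])$$

for each such axiom with $X$ and $Y$ nonempty.

The last restriction loses nothing, since an axiom with an empty side is already inconsistent as a schema (Theorem 2).

**Lemma 1.** *$\mathsf{Sch}(\Gamma)$ proves every instance by sentences of a theorem of $\mathrm{KD}+\Gamma$. If $\Gamma\subseteq\mathsf{Conf}$, then $\mathsf{Qu}(\Gamma)$ proves every instance by arbitrary formulas.*

*Proof.* By induction on modal derivations, we only need to check the axioms in $\Gamma$. The first claim is then immediate. For the second, take a fresh variable $p$. By (1) and induction on nonempty words $X$, the equation $p=\ulcorner\varphi\urcorner$ provably implies $X[p]\leftrightarrow X\varphi$. It also implies $\mathrm{Sent}(p)$. The quantified axiom thus yields $X\varphi\to Y\varphi$. ∎

### 4.3 The Classifications

**Theorem 1 (quantified axioms).**

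*(a) If $\Gamma\subseteq\mathsf{Bal}$ or $\Gamma\subseteq\mathsf{Conf}_0$, then $\mathsf{Qu}(\Gamma)$ is consistent.*

*(b) The converse holds if $\Gamma$ contains convergence. It also holds if $\Gamma$ contains no oblique axiom.*

**Theorem 2 (schemas).** *For every $\Gamma$, the theory $\mathsf{Sch}(\Gamma)$ is consistent if and only if $\Gamma\subseteq\mathsf{Bal}$ or $\Gamma\subseteq\mathsf{Conf}$.*

The consistency claims remain true if we add to $\mathsf{Base}$ all true arithmetical sentences and the Barcan formula $\forall x\,\Box\varphi\to\Box\forall x\,\varphi$. The paradoxes use neither.

## 5 Paradoxes

### 5.1 Paradoxes of Schemas

The next lemma is the argument of Löb and Montague, with iterated modalities.

**Lemma 2.** *Let $m\ge0$ and $d\ge1$. If $\mathrm{KD}+\Gamma$ proves $\Box^mp\to\Box^{m+d}p$ or $\Box^m(\Box^dp\to p)$, then $\mathsf{Sch}(\Gamma)$ is inconsistent.*

*Proof.* In the first case, let $n\ge m$ be a positive multiple of $d$, so that $\Box^n\le\Box^{2n}$. The diagonal lemma gives a sentence $\lambda\leftrightarrow\neg\Box^n\lambda$. Then $\Box^n\lambda$ implies both $\Box^n\neg\Box^n\lambda$ and $\Box^n\Box^n\lambda$. By D we obtain $\neg\Box^n\lambda$, hence $\lambda$, and hence $\Box^n\lambda$ by Nec.

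In the second case, take $\lambda\leftrightarrow\neg\Box^d\lambda$. Since $(\Box^d\lambda\to\lambda)\to\lambda$ is provable, so is $\Box^m\lambda$. Nec gives $\Box^m\Box^d\lambda$, and thus $\Box^m\neg\lambda$. This contradicts D. ∎

**Lemma 3.** *If $\Gamma\not\subseteq\mathsf{Bal}$ and $\Gamma\not\subseteq\mathsf{Conf}$, then $\mathrm{KD}+\Gamma$ proves a formula of one of the two forms in Lemma 2.*

The proof is in Appendix A.1.

### 5.2 A Paradox of Quantification

**Proposition 1.** *Let $\Gamma\subseteq\mathsf{Conf}$. If $\mathrm{KD}+\Gamma$ proves $\Box^mp\to\Box^{m+r}\Diamond^sp$ with $r>s\ge1$, then $\mathsf{Qu}(\Gamma)$ is inconsistent.*

*Proof.* Iterating the hypothesis and dualizing gives, for all $t$,

$$\Box^m\le\Box^{m+tr}\Diamond^{ts}\qquad\text{and}\qquad\Diamond^{m+tr}\Box^{ts}\le\Diamond^m.$$

Put $M:=\Box^{rs}\Diamond^{s^2}$ and $d:=r^2-s^2>0$. Let $n\ge m+s^2$ be a multiple of $d$. Taking $t=s$ on the left and $t=r$ on the right, we get

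$$\Box^n\le\Box^nM\qquad\text{and}\qquad\Diamond^{d}\Diamond^nM\le\Diamond^n.\tag{2}$$

By Lemma 1, we may apply (2) to formulas with free variables.

The diagonal lemma gives a formula $\psi(x)$ such that, with $\beta:=\forall y\,\Diamond^n\psi(y)$,

$$\vdash\ \psi(x)\ \leftrightarrow\ (x=0\wedge\neg\beta)\ \vee\ \exists y\,(x=y+1\wedge M\psi(y)).$$

Indeed, the right side mentions $\psi$ only inside quotations, which are primitive recursive in $y$ and the code of $\psi$. Informally, $\psi(x)$ says $M^x\neg\beta$. By (1), for each word $X$ we can prove

$$x=0\to(X\psi(x)\leftrightarrow X\neg\beta),\qquad x=y+1\to(X\psi(x)\leftrightarrow XM\psi(y)).\tag{3}$$

*First, $\vdash\Box^n\neg\beta\to\beta$.* Assume $\Box^n\neg\beta$. By (3), $\Box^n\psi(x)$ holds for $x=0$. By (3) and the first half of (2), it passes from each number to its successor. Induction gives $\forall x\,\Box^n\psi(x)$, and D gives $\beta$.

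*Second, $\vdash\Diamond^n\beta\to\beta$.* We have $\vdash\beta\to\Diamond^n\psi(x)$. Nec and K give $\vdash\Diamond^d\beta\to\Diamond^d\Diamond^n\psi(x)$, with $x$ free. Take $x=y+1$ and apply (3) and the second half of (2). This gives $\vdash\Diamond^d\beta\to\Diamond^n\psi(y)$, and so $\vdash\Diamond^d\beta\to\beta$. The claim follows by iteration, since $d$ divides $n$.

The two antecedents are complementary, so $\vdash\beta$, and therefore $\vdash\Box^n\beta$. But the case $y=0$ of $\beta$ gives $\Diamond^n\neg\beta$. ∎

**Example 1.** For (H2) we have $m=1$, $r=2$, and $s=1$, so $M=\Box\Box\Diamond$ and we may take $n=3$. The paradoxical sentence $\beta$ says that $\Diamond^3(\Box\Box\Diamond)^x\neg\beta$ holds for every $x$. For (H1) we would have $d=0$, and the second claim would not follow.

**Lemma 4.** *Suppose that $\Gamma$ contains a shrinking confluence axiom and an unbalanced axiom, possibly the same one. If the former is oblique, suppose also that $\Gamma$ contains convergence. Then $\mathrm{KD}+\Gamma$ proves $\Box^mp\to\Box^{m+r}\Diamond^sp$ for some $m$ and some $r>s\ge1$.*

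The proof is in Appendix A.2.

## 6 Models for Quantified Axioms

### 6.1 Towers

Let $U$ be the set of structures $(\mathbb N,E)$, where arithmetic is standard and $E\subseteq\mathbb N$ interprets $N$. For nonempty $A\subseteq U$, let $[A]\in U$ be the structure in which $N$ holds exactly of the codes of the sentences true throughout $A$. Under any assignment, $\Box\varphi$ is true in $[A]$ if and only if $\varphi$ is true in every member of $A$.

**Definition 4.** A *tower* is a sequence $U=U_0\supseteq U_1\supseteq\cdots$ of nonempty sets in which each member of $U_{t+1}$ is $[A]$ for some nonempty $A\subseteq U_t$. Its *theory* consists of the formulas whose universal closure is true throughout some $U_t$. A modal formula is *uniformly valid* if there is a single $t$ such that all its instances by sentences are true throughout $U_t$.

**Lemma 5.** *The theory of a tower is consistent and closed under deduction and Nec. It contains $\mathsf{Base}$, true arithmetic, and the Barcan formula. The uniformly valid formulas form a normal extension of KD. If they include $\Gamma$, then the theory contains $\mathsf{Qu}(\Gamma)$.*

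*Proof.* Consistency and deductive closure hold because the sets $U_t$ are nonempty and decreasing. If $\varphi$ holds throughout $U_t$, then $\Box\varphi$ holds throughout $U_{t+1}$. The axioms of $\mathsf{Base}$, true arithmetic, and the Barcan formula hold in every $[A]$. These facts also prove the claim about uniformly valid formulas.

Finally, let $X$ be a word of length $m\ge1$. By induction on $m$, the equivalence $X[p]\leftrightarrow X\varphi$ holds throughout $U_m$ whenever $p$ is assigned the code of a sentence $\varphi$. The level $m$ does not depend on $\varphi$. Hence the quantified form of a uniformly valid axiom belongs to the theory. ∎

**Example 2** (Friedman and Sheard 1987). Put $U_{t+1}:=\{[\{y\}]:y\in U_t\}$. Then $\Box p\leftrightarrow\Diamond p$ is uniformly valid, and so is every balanced axiom. Hence $\mathsf{Qu}(\mathsf{Bal})$ is consistent.

### 6.2 Good Sets

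Three axioms suffice for $\mathsf{Conf}_0$.

**Lemma 6.** *Over KD, every member of $\mathsf{Conf}_0$ follows from*

$$\Diamond\Box p\to\Box\Diamond p,\qquad\Box\Box p\to\Box p,\qquad\Box p\to\Box\Box\Diamond p.\tag{4}$$

*Proof.* Density axioms are immediate. The duals of the last two formulas are $\Diamond\le\Diamond\Diamond$ and $\Diamond\Diamond\Box\le\Diamond$. Let $i,k\ge1$ and $h+j\le i+k$. If $h=j=0$, use $\Box^i\le\Box\le\Diamond\le\Diamond^k$.

Otherwise, after dualizing if necessary, we have $h\ge1$ and $j\le i$. Indeed, if one of $h,j$ is zero, we arrange that it is $j$. If both are positive, then $j\le i$ or $h\le k$. Now

$$\Diamond^h\Box^i\le\Diamond^{k+i-j}\Box^i\le\Diamond^k\Box^j\le\Box^j\Diamond^k.\qquad∎$$

We say that $x=(\mathbb N,E)$ *sees* $y$ if every sentence with code in $E$ is true in $y$. In particular, $[A]$ sees every member of $A$. If $x$ sees $y$ and $y\models\varphi$, then $x\models\Diamond\varphi$. Put

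$$\mathrm{See}(A):=\{x: x\text{ sees some member of }A\},\qquad\mathrm{Ret}(A):=\{[A']:\emptyset\ne A'\subseteq\mathrm{See}(A)\}.$$

**Definition 5.** A set $A\subseteq U$ is

- *linked* if any two members, possibly equal, see a common structure;
- *dense* if each member is seen by some member;
- *returning* if $A\subseteq\mathrm{Ret}(A)$;
- *good* if it is nonempty, linked, dense, and returning.

Since Ret is monotone, unions of returning sets are returning. Each set $P$ therefore has a largest returning subset, which we write $\nu(P)$.

**Lemma 7.** *If $A$ is good, then $[A]$ satisfies all instances of (4) by sentences.*

*Proof.* If one member of $A$ satisfies $\Box\varphi$, then all satisfy $\Diamond\varphi$, because $A$ is linked. If all members satisfy $\Box\varphi$, then all satisfy $\varphi$, because $A$ is dense. If all members satisfy $\varphi$, then $\Diamond\varphi$ holds throughout $\mathrm{See}(A)$. So $\Box\Diamond\varphi$ holds throughout $\mathrm{Ret}(A)$, which contains $A$. ∎

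For the rest of this section, put

$$U_0:=U,\qquad U_{t+1}:=\{[A]:A\subseteq U_t\text{ is good}\}.$$

These sets decrease, by induction on $t$. We must show that none is empty. The next lemma supplies density, so that we only have to arrange the other two properties.

**Lemma 8.** *Let $K\subseteq U_t$ be nonempty and returning. Let $P$ be linked, with $K\subseteq P\subseteq\mathrm{See}(K)$. Suppose that $P$ contains every structure that sees all of $K$. Then $\nu(U_t\cap P)$ is good and contains $K$.*

*Proof.* For $s\le t$, put $A_s:=\nu(U_s\cap P)$ and $b_s:=[A_s]$. The sets $A_s$ decrease, contain $K$, and are linked and returning.

Each $b_s$ sees all of $K$, so it lies in $P$. It also lies in $\mathrm{Ret}(K)$, since $A_s\subseteq\mathrm{See}(K)$. Thus $K\cup\{b_s\}$ is a returning subset of $P$. It follows that $b_s\in A_{s'}$ whenever $s'\le t$ and $b_s\in U_{s'}$.

In particular $b_0\in A_0$. As $b_0$ sees all of $A_0$, this set is dense, and so good. Suppose that $A_s$ is good and $s<t$. Then $b_s\in U_{s+1}$, so $b_s\in A_{s+1}$. As $b_s$ sees all of $A_s\supseteq A_{s+1}$, the set $A_{s+1}$ is good too. ∎

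### 6.3 Cores

The last axiom of (4) asks structures at a lower level to see structures at a higher level, which are built later. We therefore carry an induction hypothesis that promises this in advance. A *clique* is a set in which each member sees every member, itself included.

**Definition 6.** A *$t$-core* is a nonempty returning clique $Z\subseteq U_t$ with the following property:

> (F) If $A\subseteq U_t$ is returning and every member of $A$ sees all of $Z$, then every member of $Z$ sees all of $A$.

Cores will be the sets of recurrent values of long sequences. Fix a regular cardinal $\kappa>|U|$. Given structures $(a_\gamma)_{\gamma<\alpha}$ with $\alpha>0$, define

$$P_\alpha:=\{z:\text{there is }\delta<\alpha\text{ such that }z\text{ sees }a_\gamma\text{ whenever }\delta\le\gamma<\alpha\}.\tag{5}$$

This set is linked, since any two nonempty final segments of $\alpha$ meet.

For a full sequence $(a_\alpha)_{\alpha<\kappa}$, let $Z^*$ be the set of values taken cofinally often. By regularity, there is $\alpha_0<\kappa$ such that $a_\alpha\in Z^*$ for all $\alpha\ge\alpha_0$. So $Z^*$ is nonempty, and each of its members is $a_\alpha$ for some $\alpha>\alpha_0$. For every $\alpha>\alpha_0$,

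$$\{z:z\text{ sees all of }Z^*\}\ \subseteq\ P_\alpha\ \subseteq\ \mathrm{See}(Z^*).\tag{6}$$

**Lemma 9.** *There is a $0$-core.*

*Proof.* Put $P_0:=U$. Define $a_\alpha:=[P_\alpha]$ recursively, using (5), and put $K_\alpha:=\{a_\gamma:\gamma<\alpha\}$. We show by induction that $K_\alpha$ is defined and is a clique. The zero and limit stages are clear.

If $K_\alpha$ is a clique, then $K_\alpha\subseteq P_\alpha$. So $P_\alpha$ is nonempty, and $a_\alpha$ sees all of $K_\alpha$. Every member of $K_{\alpha+1}$ thus sees all of $K_\alpha$. For each $\gamma\le\alpha$, it therefore lies in $P_\gamma$ and is seen by $a_\gamma$. Hence $K_{\alpha+1}$ is a clique.

It follows that $Z^*$ is a clique. The second inclusion in (6) makes it returning, and the first gives (F). ∎

**Lemma 10.** *If there is a $t$-core, then there is a $(t+1)$-core.*

*Proof.* Let $Z$ be a $t$-core. Let $P_0$ be the set of structures that see all of $Z$. Using (5) for $\alpha>0$, define recursively

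$$S_\alpha:=\nu(U_t\cap P_\alpha),\qquad a_\alpha:=[S_\alpha],\qquad K_\alpha:=Z\cup\{a_\gamma:\gamma<\alpha\}.$$

We show by induction that $K_\alpha$ is defined and is a returning clique contained in $U_t$. This holds for $K_0=Z$ and passes to unions at limit stages. Assume it for $\alpha$.

The set $P_\alpha$ is linked and is contained in $\mathrm{See}(K_\alpha)$. It contains every structure that sees all of $K_\alpha$, and so it contains the clique $K_\alpha$. By Lemma 8, $S_\alpha$ is good and contains $K_\alpha$. Thus $a_\alpha$ is defined, lies in $U_{t+1}$, and sees all of $K_\alpha$. It also lies in $\mathrm{Ret}(K_\alpha)$, since $S_\alpha\subseteq P_\alpha$.

So $K_{\alpha+1}$ is a returning subset of $U_t$, and each of its members sees all of $K_\alpha$. We check that it is a clique:

- Each member of $Z$ sees all of $K_{\alpha+1}$, by (F).
- For $\gamma\le\alpha$ we have $K_{\alpha+1}\subseteq U_t\cap P_\gamma$. By maximality, $K_{\alpha+1}\subseteq S_\gamma$. So $a_\gamma$ sees all of $K_{\alpha+1}$.

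This completes the induction. The set $Z^*$ is therefore a nonempty clique in $U_{t+1}$. It is returning, because $S_\alpha\subseteq\mathrm{See}(Z^*)$ for $\alpha>\alpha_0$.

For (F), let $A\subseteq U_{t+1}$ be returning, and suppose that each of its members sees all of $Z^*$. For $\alpha>\alpha_0$, (6) gives $A\subseteq U_t\cap P_\alpha$, and so $A\subseteq S_\alpha$. Hence $a_\alpha$ sees all of $A$. ∎

**Proposition 2.** *$\mathsf{Qu}(\mathsf{Conf}_0)$ is consistent.*

*Proof.* By Lemmas 9 and 10, the sets $U_t$ form a tower. By Lemma 7, the formulas (4) are uniformly valid. Lemmas 5 and 6 conclude. ∎

## 7 Models for Schemas

By Proposition 1, no tower makes all of $\mathsf{Conf}$ uniformly valid. For schemas, however, it suffices to treat finitely many sentences at a time. We use the following combinatorial form of Brouwer's fixed point theorem.

**Lemma 11.** *Let $C$ be finite and nonempty, and let $f$ map the nonempty subsets of $C$ to $C$. There is a chain $\emptyset\ne S_1\subsetneq\dots\subsetneq S_m\subseteq C$ such that $f$ maps $\{S_1,\dots,S_m\}$ bijectively onto $S_m$.*

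*Proof.* For a probability vector $\mu$ on $C$ and a nonempty $S\subseteq C$, put

$$w_S(\mu):=|S|\cdot\max\Big(0,\ \min_{c\in S}\mu(c)-\max_{c\notin S}\mu(c)\Big),$$

where a maximum over the empty set is $0$. This is $|S|$ times the length of the set of $\tau\ge0$ with $\{c:\mu(c)>\tau\}=S$. The weights therefore sum to $1$. The sets of positive weight form a chain whose largest member is the support of $\mu$.

Let $e_c$ be the unit vector at $c$. The map $\mu\mapsto\sum_Sw_S(\mu)\,e_{f(S)}$ sends the simplex continuously into itself, so it has a fixed point $\mu$. Let $S_1\subsetneq\dots\subsetneq S_m$ be the chain of $\mu$. Comparing supports gives $S_m=\{f(S_1),\dots,f(S_m)\}$. Since $|S_m|\ge m$, these values are distinct. ∎

Such a chain defines a Kripke frame on $S_m$, in which the successors of $f(S_l)$ are the members of $S_l$. This frame validates $\mathrm{KD}+\mathsf{Conf}$:

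- A member of $S_1$ is a successor of every world, itself included. This gives D and all confluence axioms.
- Each $S_l$ has $l$ members, with distinct successor sets. One of these sets is $S_{l'}$ with $l'\ge l$, and it contains $S_l$. This gives density.

**Proposition 3.** *$\mathsf{Sch}(\mathsf{Conf})$ is consistent.*

*Proof.* Use the tower $U_{t+1}:=\{[A]:\emptyset\ne A\subseteq U_t\}$, and let $H$ be its theory. Let $\Delta$ be the set of instances by sentences of theorems of $\mathrm{KD}+\mathsf{Conf}$. It is closed under conjunction and under $\Box$.

The first-order consequences of $H\cup\Delta$ are closed under Nec. Indeed, if $\delta\in\Delta$ and $\delta\to\varphi$ is in $H$, then so is $\Box\delta\to\Box\varphi$. These consequences thus include $\mathsf{Sch}(\mathsf{Conf})$. By compactness, it suffices to satisfy each $\delta\in\Delta$ in $U_t$ for all large $t$.

Write $\delta=\theta(\bar\varphi)$, with $\theta$ a modal theorem. Let $\Phi$ be the finite set of sentences $\eta(\bar\varphi)$, for $\eta$ a subformula of $\theta$. The *type* of a structure is the set of members of $\Phi$ true in it. The set of types realized in $U_t$ decreases with $t$, so it equals a fixed nonempty set $C$ for all large $t$.

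Fix such a $t$, and choose $y_c\in U_t$ of type $c$ for each $c\in C$. Let $f(S)$ be the type of $[\{y_c:c\in S\}]$. This structure lies in $U_{t+1}$, so $f(S)\in C$. For $\Box\psi\in\Phi$ arising from a boxed subformula of $\theta$,

$$\Box\psi\in f(S)\iff\psi\in c\text{ for all }c\in S.\tag{7}$$

Take the frame given by Lemma 11. Make the variable $p_l$ true at $c$ when $\varphi_l\in c$. By (7) and induction, a subformula $\eta$ of $\theta$ is true at $c$ exactly when $\eta(\bar\varphi)\in c$. The frame validates $\theta$, so $y_c\models\delta$ for each of its worlds $c$. ∎

## 8 Proofs of the Classifications and Examples

*Proof of Theorem 2.* Consistency is given by Example 2 and Proposition 3. The converse is given by Lemmas 2 and 3. ∎

*Proof of Theorem 1.* Part (a) is given by Example 2 and Proposition 2. For (b), suppose that $\mathsf{Qu}(\Gamma)$ is consistent and $\Gamma\not\subseteq\mathsf{Bal}$. By Theorem 2, $\Gamma\subseteq\mathsf{Conf}$. A shrinking member of $\Gamma$ would be a confluence axiom, and Lemma 4 and Proposition 1 would give a contradiction. Hence $\Gamma\subseteq\mathsf{Conf}_0$. ∎

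Each consistent theory that we built is closed under Nec and contains the theory of a tower. This proves the claim about true arithmetic and the Barcan formula.

**Corollary 1.** *For schemas, the maximal consistent sets of axioms are exactly $\mathsf{Bal}$ and $\mathsf{Conf}$. For quantified axioms, the maximal consistent sets containing convergence are exactly $\mathsf{Bal}$ and $\mathsf{Conf}_0$.*

*Proof.* All three sets contain convergence. The axiom $\Diamond p\to\Box p$ lies in $\mathsf{Bal}\setminus\mathsf{Conf}$, and $\Box\Box p\to\Box p$ lies in $\mathsf{Conf}_0\setminus\mathsf{Bal}$. Now apply the two theorems. ∎

**Table 2.** Consistency of some sets of axioms over $\mathsf{Base}$.

| $\Gamma$ | As schemas | Quantified |
|---|---|---|
| any one of T, B, 4, 5 | no | no |
| (H1), convergence, and $\Box\Box p\to\Box p$ | yes | yes |
| (H2) | yes | no |
| $\Diamond\Diamond\Box p\to\Box\Diamond p$ | yes | no |
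| $\Diamond\Diamond\Box p\to\Box\Box\Diamond p$ | yes | yes |
| $\Diamond\Diamond\Box p\to\Box\Box\Diamond p$ and $\Box\Box p\to\Box p$ | yes | no |

## 9 Additional Remarks

We comment on the scope of the results.

### 9.1 Dropping D

The axiom D excludes only a trivial case. If every member of $\Gamma$ has $h+j\ge1$, then without D both theories hold in the structure where $N$ is true of everything. Otherwise $\Gamma$ contains some $\Box^ip\to\Diamond^kp$ with $i+k\ge1$. Substituting $\top$ or $\bot$ yields D, and the theorems apply unchanged.

### 9.2 Quantifying over Contexts

Suppose that all contexts obey $\mathsf{Base}$ and that the modalities in an axiom carry universally quantified context variables. The classifications stay the same. For the paradoxes, instantiate all these variables by one context. For the models, give $\mathit{ist}(c,\cdot)$ the same extension for every $c$.

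### 9.3 The Remaining Case

Our results do not decide the consistency of $\mathsf{Qu}(\Gamma)$ for every $\Gamma$. Any remaining set is contained in $\mathsf{Conf}$, lacks convergence, and has shrinking axioms, all of which are oblique. Up to duality, an oblique axiom has $k\ge2$ and $j\ge3$. So Theorem 1(b) covers all sets whose axioms have modal depth at most four, and all sets whose axioms have $i,k\le1$. We do not know whether its hypothesis can be removed.

## 10 Conclusion

For self-referential contexts over arithmetic, quantifying over formulas changes which modal axioms are safe. As schemas, all confluence and density axioms are jointly consistent. In quantified form, once convergence and an unbalanced axiom are present, a set of such axioms is consistent exactly when each satisfies $h+j\le i+k$. Sets with oblique axioms and without convergence remain to be classified, as do axioms that assign different roles to different contexts.

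## A Proofs of the Modal Lemmas

### A.1 Proof of Lemma 3

With D, an axiom $(h,i,j,k)$ gives $\Box^{h+i}\le\Diamond^{j+k}$. Since $\Gamma$ has an unbalanced member, duality lets us fix $a<b$ with $\Box^a\le\Diamond^b$.

Now take a member of $\Gamma\setminus\mathsf{Conf}$. After dualizing if necessary, it reads $\Diamond^h\Box^i\le\Box^j$.

**Case $j\le i$.** If $h=0$, then $j=0$ and $i\ge1$, since the axiom is neither a density axiom nor the omitted tautology. It is then $\Box^ip\to p$, as required.

If $h\ge1$, induction on $t\ge1$ gives $\Diamond^{th}\Box^{j+t(i-j)}\le\Box^j$. Choose $t$ with $th>j$ and use $\Box\le\Diamond$. We obtain $\Diamond^j\Box^d\le\Box^j$ for some $d\ge1$. The formula $\Diamond^j(\Box^dp\wedge\neg p)$ then implies both $\Box^jp$ and its negation. Hence $\Box^j(\Box^dp\to p)$ is a theorem.

**Case $j>i$.** Put $e:=j-i$. By induction, $\Diamond^{th}\Box^i\le\Box^{i+te}$. It suffices to find $n$ and $t$ with $\Box^n\le\Diamond^{th}$ and $n<te$, since then $\Box^{n+i}\le\Box^{i+te}$.

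- If $e>h$, take $n=h$ and $t=1$.
- If $e=h$, take $n=ah$ and $t=b$.
- If $e<h$, the dual axiom and D give $\Diamond^j\le\Diamond^{j+(h-e)}$. Hence $\Box^{jh}\le\Diamond^{jh}\le\Diamond^{th}$ for $t=j+q(h-e)$ and every $q\ge0$. Take $n=jh$ and $q$ large. ∎

### A.2 Proof of Lemma 4

Write $F$ for the accessibility relation of a Kripke frame, $B$ for its converse, and $1$ for the identity. Relations are composed from left to right. We use the theorem of Lemmon and Scott (1977): any set of axioms $(h,i,j,k)$, added to K, is sound and complete for the frames that satisfy the corresponding inclusions

$$B^hF^j\subseteq F^iB^k.\tag{8}$$

It therefore suffices to derive, in all frames for $\mathrm{KD}+\Gamma$, one inclusion

$$F^L\subseteq F^mB^s\qquad\text{with }s\ge1\text{ and }m+s<L.\tag{9}$$

The lemma then holds with $r=L-m$.

Seriality gives $1\subseteq F^nB^n$ for all $n$. Applying the unbalanced axiom, say $(h',i',j',k')$, inside $F^{h'}B^{h'}F^{j'}B^{j'}$ gives $1\subseteq F^aB^b$ with $a\ne b$. Taking converses if necessary, we assume $a<b$. By nesting, $1\subseteq F^{na}B^{nb}$ for all $n$.

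We note that (9) follows from any inclusion

$$B^cF^l\subseteq F^{l'}B^c\qquad\text{with }c\ge1\text{ and }l'<l.\tag{10}$$

Indeed, $F^{tl}\subseteq F^cB^cF^{tl}\subseteq F^{c+tl'}B^c$, and we can take $t=2c+1$.

Let (8) now be the shrinking axiom. By duality, assume $h-k\le j-i$. The sum of these two numbers is positive, so $j>i$.

**Case $h=0$.** Then (8) already has the form (9).

**Case $0\le h-k<j-i$.** Insert $F^{h-k}B^{h-k}$ in the middle of the right side of (8). This gives $B^hF^j\subseteq F^{i+h-k}B^h$, which has the form (10).

**Case $h-k=j-i=:w>0$.** Seriality and (8) give two commutation rules:

$$B^hF^i\subseteq B^hF^jB^w\subseteq F^iB^h,\qquad B^kF^j\subseteq F^wB^hF^j\subseteq F^jB^k.$$

They yield $B^{th}F^{tj}\subseteq F^{ti}B^{tk}$ by induction on $t$:

$$B^{(t+1)h}F^{(t+1)j}\subseteq B^hF^{ti}B^{tk}F^j\subseteq F^{ti}B^hF^jB^{tk}\subseteq F^{(t+1)i}B^{(t+1)k}.$$

Take $t=b$ and insert $F^{wa}B^{wb}$ in the middle of the right side. We obtain $B^{bh}F^{bj}\subseteq F^{bi+wa}B^{bh}$. This has the form (10), since $a<b$.

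**Case $1\le h<k$.** The axiom is oblique, so we have convergence, $BF\subseteq FB$. Applying (8) $t$ times and then convergence gives

$$F^{tj}\subseteq F^hB^hF^{tj}\subseteq F^h(F^iB^{k-h})^tB^h\subseteq F^{h+ti}B^{h+t(k-h)}.$$

Since $i+k-h<j$, this has the form (9) for $t=2h+1$. ∎
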